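# Tiling a random hypergraph by its maximum independent sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the trivial bound $\chi\ge\lceil n/\alpha\rceil$ is attained in the random $k$-uniform hypergraph. For a random graph with constant edge probability $p$, the inequality is almost always strict. For fixed $k\ge3$ and constant $p$, we show that equality has a sharp threshold, reached when a vertex lies on average in $e^{\alpha-1}$ maximum independent sets. As a result, the weak chromatic number is concentrated on one explicit value for a set of $n$ of logarithmic density $\frac{k-2}{k-1}$. For a set of logarithmic density $\frac1{k-1}$ it is asymptotically normal. We also find the threshold for $j$-independent sets, $2\le j\le k-1$, when $p$ is bounded away from $1$ and $\Omega(\log^{1-j}n)\le pn^{k-j-1}\le O(1)$.

Bibliography: 19 titles.

## 1. Introduction

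This paper is about whether the vertex set of a random hypergraph can be partitioned into independent sets of the largest possible size.

### 1.1. Necessary definitions

The random hypergraph $H=H(n,k,p)$ has $n$ vertices, and each $k$-set is an edge independently with probability $p$. A vertex set is *$j$-independent* if no edge meets it in more than $j$ vertices. Let $\alpha_j$ be the largest size of such a set. The *$j$-chromatic number* $\chi_j$ is the least number of $j$-independent sets that partition the vertices. For $j=k-1$ these are the weak independence number $\alpha$ and the weak chromatic number $\chi$. Every hypergraph satisfies
$$\chi_j\ge\lceil n/\alpha_j\rceil. \tag{1}$$

A *matching* is a family of pairwise disjoint sets. A set $I\subset\mathbb N$ has *logarithmic density* $x$ if $\sum_{n\in I,\,n\le N}1/n=(x+o(1))\log N$. Logarithms are natural, and "a.a.s." means with probability tending to one.

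### 1.2. Background

The independence number of $H$ is very sharply concentrated. I. Denisov and D. Shabanov [4] proved that $\alpha$ a.a.s. takes one of two values when $p$ is constant. S. Vakhrushev [17] extended this to $p\ge n^{-k(k-1)/(k+1)+\varepsilon}$, following the work of T. Bohman and J. Hofstad [2] on graphs.

Much less is known about the chromatic number. For dense hypergraphs, the results known to us determine it only up to a factor $1+o(1)$; see E. Shamir [15] and M. Krivelevich and B. Sudakov [13]. Results that locate it within one or two values concern sparse hypergraphs, see for example [1, 5].

For graphs with constant $p$, the estimates of A. Heckel [7] show that the two sides of (1) differ by order $n/\log^2n$. Heckel [8], and then Heckel and O. Riordan [10], showed that $\chi$ is not sharply concentrated. In fact, no sequence of intervals of length $n^{1/2-\varepsilon}$ contains it a.a.s. [10].

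When $1-p=n^{-\Omega(1)}$, the independence number of the random graph is bounded. For this regime E. Surya and L. Warnke [16] suggested colouring with as many sets of size $\alpha$ as possible, followed by sets of size $\alpha-1$. Z. Yan [18] proved this optimal in a range where $\alpha=3$, and deduced a central limit theorem in part of that range. This programme is continued in [19].

Our question comes from a calculation in [17, Section 4]. Near $s=\alpha$, the expected numbers of independent sets of sizes $s$ and $s+1$ differ by a factor of about $(n/s)^{k-1}$. So a dense random graph has at most about $n$ maximum independent sets, while a hypergraph can have about $n^{k-1}$. For $k\ge3$ there may be enough of them to tile the vertex set.

## 2. New results

### 2.1. Statement of the main theorems

Fix $k\ge3$ and $2\le j\le k-1$, and put
$$r=j+1,\qquad q=1-p,\qquad \lambda=\binom n{k-r}\log\frac1q .$$
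Throughout we assume that, for some constants $c,C>0$,
$$c\log^{1-j}n\le\lambda\le C. \tag{2}$$
For $j=k-1$ this includes every constant $p\in(0,1)$.

Let $\pi_s$ be the probability that a given $s$-set is $j$-independent, and let $\mu_s=\binom ns\pi_s$. Define
$$b=\min\{s:\ \mu_{s+1}<1/\log n\},\qquad \Delta=b\mu_b/n .$$
By Markov's inequality, $\alpha_j\le b$ a.a.s. The quantity $\Delta$ is the expected number of $j$-independent $b$-sets through a given vertex.

**Theorem 1.** *Assume (2) and fix $\varepsilon\in(0,1)$.*

(i) *If $\Delta\ge(1+\varepsilon)e^{b-1}$, then a.a.s. $\alpha_j=b$ and $\chi_j=\lceil n/b\rceil$.*

(ii) *If $\Delta\le(1-\varepsilon)e^{b-1}$, then a.a.s. $\chi_j\ge n/b+n/b^4$.*

Below the threshold there is still an exact formula. It needs a slightly stronger assumption on the density:
$$\lambda=\omega\big((\log\log n)^j\log^{1-j}n\big),\qquad \lambda=O(1). \tag{3}$$
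Let $\nu$ be the largest number of pairwise disjoint $j$-independent $b$-sets in $H$.

**Theorem 2.** *Assume (3), and let $\Delta\le(1-\varepsilon)e^{b-1}$ for a fixed $\varepsilon\in(0,1)$. Then a.a.s.*
$$\chi_j=\left\lceil\frac{n-\nu}{b-1}\right\rceil .$$

**Theorem 3.** *Under the assumptions of Theorem 2 the following hold.*

(i) *If $\mu_b=o(\sqrt n/b)$, then $\chi_j$ is within $o(1)$ in total variation of $\lceil(n-P)/(b-1)\rceil$, where $P$ is Poisson with mean $\mu_b$.*

(ii) *If $\mu_b=\omega(b^2)$ and $\mu_b=o(n/b^2)$, then there are numbers $c_n=(n-(1+o(1))\mu_b)/(b-1)$ such that*
$$\frac{\chi_j-c_n}{\sqrt{\mu_b}/b}\xrightarrow{d}N(0,1).$$

(iii) *Some $\lceil\sqrt{\mu_b}\rceil+1$ consecutive integers contain $\chi_j$ a.a.s. For every fixed $\sigma>0$, any set of at most $n^{-\sigma}\sqrt{\mu_b}$ integers contains $\chi_j$ with probability $o(1)$.*

Thus, under (3), the width of the distribution falls from $n^{1/2+o(1)}$ to a single value as $\Delta$ passes $e^{b-1}$. Both sides of the threshold occur often.

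**Corollary 4.** *Let $\lambda$ be a positive constant; for example, let $j=k-1$ and let $p$ be constant. Along a set of $n$ of logarithmic density $1-1/j$, a.a.s. $\chi_j=\lceil n/\alpha_j\rceil=\lceil n/b\rceil$. Along a set of logarithmic density $1/j$, the variable $\chi_j$ is asymptotically normal.*

We also locate the density at which tiling stops. Put
$$\lambda^*=\frac{(j+1)!}{(j-1)^j\log^{j-1}n}.$$
For $k=3$ this corresponds to $p\sim6/\log n$.

**Corollary 5.** *Assume (2) and fix $\varepsilon\in(0,1)$. If $\lambda\le(1-\varepsilon)\lambda^*$, then (1) is a.a.s. strict. If $\lambda\ge(1+\varepsilon)\lambda^*$, then there is $p'\sim p$ such that (1) is a.a.s. an equality in $H(n,k,p')$.*

### 2.2. Proof technology

We first compare the large $j$-independent sets of $H$ with the edges of binomial random hypergraphs. For this we use the sequential coupling with thinning that Riordan [14] introduced for cliques of fixed size; see also [9]. Here the sets have growing size, and two sizes are needed at once. Moreover, for $j<k-1$ even disjoint sets can be dependent. We handle this by conditioning on one potential edge at a time.

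We then find the sharp threshold for perfect matchings in a random hypergraph of growing uniformity. The edge-deletion process and the vertex-exchange argument come from A. Johansson, J. Kahn and V. Vu [11]. Their entropy estimate loses too much when the uniformity grows, so we replace it by a count of pairs of matchings.

## 3. Structure of the proof

Put $a=b-1$ and $\delta=n^{5/4}/\mu_a$. Let $\mathcal K$ be the family of all $j$-independent $b$-sets of $H$. There are two main technical results.

**Theorem 6.** *Assume (2). For some $\eta=o(1)$, one can couple $H$ with hypergraphs*
$$\mathcal B=H(n,b,(1-\eta)\pi_b),\qquad \mathcal A=H(n,a,(1-\eta)\delta\pi_a),$$
*independent of each other, so that a.a.s. all their edges are $j$-independent in $H$. If $\mu_b\le n^{5/4}$, then also $\eta\mu_b=o(1)$ and a.a.s. $\mathcal B=\mathcal K$.*

**Theorem 7.** *Let $s=\omega(\log\log N)$ and $s=O(\log N)$, and fix $\varepsilon\in(0,1)$. Let $\mathcal G=H(N,s,\pi)$ have expected degree $d=\binom{N-1}{s-1}\pi$.*

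(i) *If $d\ge(1+\varepsilon)e^{s-1}$, then a.a.s. the vertices can be partitioned into $\lceil N/s\rceil$ sets, each contained in an edge.*

(ii) *If $d\le(1-\varepsilon)e^{s-1}$, then a.a.s. every matching misses at least $N/s^2$ vertices. The same holds for any random family of $s$-sets in which, for every $t$, any $t$ disjoint sets are all present with probability at most $2\pi^t$.*

For fixed $s$, the perfect matching threshold is instead $d\sim\log N$, by Kahn [12]. For growing $s$, the theorem of Frankston, Kahn, Narayanan and Park [6] gives (i) with an extra factor $O(\log N)$. A first-moment threshold of the present kind is known for regular hypergraphs of fixed degree and uniformity [3].

**Organization of the paper.** Section 4 collects estimates. Sections 5 and 6 prove Theorems 6 and 7. Section 7 deduces Theorems 1 and 2, and Section 8 proves Theorem 3 and the corollaries. Section 9 lists what remains open.

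## 4. Preliminary calculations

In Sections 4 and 5 we assume (2). All $o(1)$ terms are deterministic and uniform in the sets and indices involved.

### 4.1. A tail inequality

Let $S$ be a sum of independent random variables with values in $[0,h]$. For $0<u\le1$ and $z\ge0$,
$$\mathbb P\big(|S-\mathbb ES|>u\,\mathbb ES+z\big)\le2e^{-uz/h}. \tag{4}$$
This follows from Markov's inequality and the bound $\mathbb Ee^{\pm uS/h}\le\exp((\pm u+u^2)\mathbb ES/h)$.

### 4.2. Asymptotics for $b$

For a vertex set $B$, let $D(B)$ be the family of $k$-sets that meet $B$ in at least $r$ vertices. Then $\pi_{|B|}=q^{|D(B)|}$, and in particular $\pi_t\ge e^{-\lambda\binom tr}$. Note also that $\log(1/q)=O(n^{r-k})$.

Adding a vertex to a $t$-set adds $\binom tj\binom{n-t-1}{k-r}$ members to $D$. Hence, for $s=O(\log n)$,
$$\log\mu_s=s\log n-\log s!-\lambda\binom sr+o(1). \tag{5}$$
It follows that
$$b\sim\left(\frac{r!\log n}{\lambda}\right)^{1/j}=\left(\frac{\lambda^*}{\lambda}\right)^{1/j}(j-1)\log n. \tag{6}$$
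So $b=\Omega(\log^{1/j}n)$ and $b=O(\log n)$. Under (3) we also have $b^b=n^{o(1)}$.

By (6), $\lambda b^j/j!\sim r\log n$. Therefore
$$\frac{\pi_t}{\pi_{t+1}}=n^{r(t/b)^j+o(1)}\quad(0\le t\le2b),\qquad \frac{\mu_s}{\mu_{s+1}}=n^{j+o(1)}\quad(s\sim b). \tag{7}$$
In particular $\mu_b\le n^{j+o(1)}$ and $\delta\le n^{-3/4+o(1)}$. Define
$$M=\mu_b+n^{5/4},\qquad \xi=Mn^{-r}+\delta,\qquad \eta=n^{1/10}\xi .$$
Then $M\le n^{j+o(1)}$ and $n^{-j}\le\xi\le n^{-3/4+o(1)}$.

### 4.3. Overlapping sets

Let $\mathcal S$ be the family of all vertex sets of size $a$ or $b$. Put $\rho_B=\pi_b$ if $|B|=b$, and $\rho_B=\delta\pi_a$ if $|B|=a$. These weights sum to $M$. By symmetry, every vertex set $f$ of bounded size satisfies
$$\sum_{B\supset f}\rho_B\le Mn^{-|f|+o(1)}. \tag{8}$$

Call $B,C\in\mathcal S$ *neighbours*, and write $B\sim C$, if $B\ne C$ and $|B\cap C|\ge r$. Put
$$w(B,C)=\rho_C/\pi_{|B\cap C|},$$
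so that $\rho_Bw(B,C)=\rho_Cw(C,B)$.

Let $\kappa=(4/(3r))^{1/j}$, which lies in $[2/3,1)$. A neighbour $C$ of $B$ is *small* if $|B\cap C|\le6r$, *large* if $|B\cap C|>\kappa b$, and *medium* otherwise.

**Lemma 8.** *For every $B\in\mathcal S$ we have $\sum_{C\sim B}w(B,C)\le\xi n^{o(1)}$. The medium neighbours contribute at most $n^{-2r}$ to this sum.*

*Proof.* Let $s=|B|$. Fix the size $s'\in\{a,b\}$ of $C$, let $\rho'$ be the corresponding weight, and put $m=\min(s,s')$. The sets with $|B\cap C|=t$ contribute
$$W_t=\binom st\binom{n-s}{s'-t}\frac{\rho'}{\pi_t}.$$
By (8), $W_r\le Mn^{-r+o(1)}$. By (7), for $r\le t<m$,
$$\frac{W_{t+1}}{W_t}=\frac{(s-t)(s'-t)}{(t+1)(n-s-s'+t+1)}\cdot\frac{\pi_t}{\pi_{t+1}}=n^{r(t/b)^j-1+o(1)}. \tag{9}$$

Suppose $r<t\le\kappa b$. The average of $r(i/b)^j$ over $r\le i<t$ is at most
$$\frac t{t-r}\Big(\frac tb\Big)^j\le\kappa^j+o(1)\le\frac49+o(1).$$
Hence $W_t\le W_rn^{-(t-r)/2}$. This gives the required bounds for small and medium neighbours.

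For $t>\kappa b$ the ratio (9) exceeds one. So $W_t\le W_{m-1}=W_mn^{-j+o(1)}$ for $\kappa b<t<m$. There are three cases for $W_m$.

- If $s=s'$, then $W_m\le1$. This term corresponds to $C=B$ and is not part of the sum.
- If $s=b$ and $s'=a$, then $W_m=b\delta$.
- If $s=a$ and $s'=b$, then $W_m=(n-a)\pi_b/\pi_a=n^{-j+o(1)}$.

Thus the large neighbours contribute at most $(\delta+n^{-j})n^{o(1)}\le\xi n^{o(1)}$. ∎

## 5. The coupling

Mark every $a$-set with probability $\delta$, independently of each other and of $H$. For $B\in\mathcal S$, let $E_B$ be the event that $B$ is $j$-independent and, if $|B|=a$, also marked. Then $\mathbb P(E_B)=\rho_B$.

For $\mathcal F\subset\mathcal S$ put $D(\mathcal F)=\bigcup_{C\in\mathcal F}D(C)$. For $B\notin\mathcal F$ and an $r$-set $f$, define
$$\rho_B^{\mathcal F}=\rho_B\,q^{-|D(B)\cap D(\mathcal F)|},\qquad Q_f(\mathcal F)=\sum_{B\supset f,\ B\notin\mathcal F}\rho_B^{\mathcal F}.$$
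Thus $\rho_B^{\mathcal F}$ is the probability of $E_B$ given all $E_C$ with $C\in\mathcal F$. Let $Q(\mathcal F)=\max_fQ_f(\mathcal F)$.

### 5.1. Estimating $Q$

**Lemma 9.** *Let $\mathcal F$ contain each $C\in\mathcal S$ independently, with probability at most $\rho_C$. Then $Q(\mathcal F)\le\xi n^{o(1)}$ with probability $1-O(n^{-3})$.*

*Proof.* With probability $1-O(n^{-3})$ the following two properties hold.

- (P1) No two members of $\mathcal F$ share $3r$ vertices.
- (P2) For $0\le u\le j$, every $u$-set lies in at most $n^{j-u+o(1)}$ members of $\mathcal F$.

Indeed, by (8) the expected number of pairs violating (P1) is at most $M^2n^{-3r+o(1)}\le n^{-r}$. Property (P2) follows from (8), (4) and a union bound.

*Step 1: reduction to neighbours.* Fix $B\notin\mathcal F$. We count the $k$-sets $e$ that lie in $(D(B)\cap D(C))\setminus D(B\cap C)$ for some $C\in\mathcal F$. Such a set has $u=|e\cap B\cap C|\le j$ and $|e\cap(B\cup C)|\ge2r-u$.

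For each $u$ there are at most $b^u$ choices of $e\cap B\cap C$. By (P2) there are then at most $n^{j-u+o(1)}$ choices of $C$, and at most $n^{k-2r+u+o(1)}$ choices of $e$. The total is at most $n^{k-r-1+o(1)}$. Since $\log(1/q)=O(n^{r-k})$, we get
$$\rho_B^{\mathcal F}\le2\rho_BY_B,\qquad\text{where}\quad Y_B=\prod_{C\in\mathcal F,\ C\sim B}\pi_{|B\cap C|}^{-1}.$$

*Step 2: crowded sets.* Call $B$ *crowded* if $\mathcal F$ contains a medium neighbour of $B$, or at least $3r$ neighbours of $B$. For any fixed family $\mathcal T$ of neighbours of $B$, independence and Lemma 8 give
$$\mathbb E\big[Y_B\mathbf 1_{\mathcal T\subset\mathcal F}\big]\le\prod_{C\in\mathcal T}w(B,C)\prod_{C\sim B}(1+w(B,C))\le2\prod_{C\in\mathcal T}w(B,C).$$
Sum this over single medium neighbours and over families of $3r$ neighbours. By Lemma 8,
$$\mathbb E\big[Y_B\mathbf 1_{B\text{ crowded}}\big]\le2n^{-2r}+2(\xi n^{o(1)})^{3r}\le4n^{-2r}.$$
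By Markov's inequality, with probability at least $1-4n^{-r}$ the sum of $\rho_BY_B$ over all crowded $B$ is at most $Mn^{-r}\le\xi$.

*Step 3: the other sets.* Suppose $B$ is not crowded. Its small neighbours contribute a factor at most $\pi_{6r}^{-3r}=O(1)$ to $Y_B$. Two large neighbours of $B$ share more than $b/3$ vertices, so by (P1) at most one of them lies in $\mathcal F$. Consequently
$$\sum_{\substack{B\supset f\\ \text{not crowded}}}\rho_BY_B=O\Big(\sum_{B\supset f}\rho_B+\sum_{C\in\mathcal F}z_C\Big),\qquad\text{where}\quad z_C=\sum_{B\supset f,\ B\sim C}w(C,B).$$
The first sum is at most $\xi n^{o(1)}$ by (8). The second is a sum of independent variables, each at most $\xi n^{o(1)}$ by Lemma 8. Its mean is at most
$$\sum_C\rho_Cz_C=\sum_{B\supset f}\rho_B\sum_{C\sim B}w(B,C)\le\xi^2n^{o(1)}.$$
By (4), the second sum is at most $\xi n^{o(1)}$ with probability at least $1-2e^{-\log^2n}$. A union bound over $f$ completes the proof. ∎

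### 5.2. Conditional probabilities

**Lemma 10.** *Let $\mathcal P,\mathcal N\subset\mathcal S$ and $A\in\mathcal S\setminus(\mathcal P\cup\mathcal N)$. Let $G$ be the event that $E_C$ holds for all $C\in\mathcal P$ and $E_B$ fails for all $B\in\mathcal N$, and assume $\mathbb P(G)>0$. Suppose that some $\mathcal F\supset\mathcal P\cup\{A\}$ is disjoint from $\mathcal N$ and satisfies $x:=\binom krQ(\mathcal F)\le1/2$. Then*
$$\mathbb P(E_A\mid G)\ge\rho_A\pi_b^{2x}.$$

*Proof.* List $D(A)\setminus D(\mathcal P)$ as $e_1,e_2,\dots$, and fix $e=e_i$. Let $\mathbb P'$ be the product measure obtained by conditioning on all $E_C$ with $C\in\mathcal P$, and on $e_1,\dots,e_{i-1}\notin H$.

Let $G_1$ be the event that $E_B$ fails for all $B\in\mathcal N$. Let $G_0$ be the event that $E_B$ fails for all $B\in\mathcal N$ with $e\notin D(B)$. The event $G_0$ does not depend on $e$, and $\mathbb P'(G_1\mid e\in H)=\mathbb P'(G_0)$.

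Each $E_B$ is increasing in the non-edges and the marks, while $G_0$ is decreasing. By Harris's inequality,
$$\mathbb P'(G_1\mid e\notin H)\ge\mathbb P'(G_0)\Big(1-\sum_{B\in\mathcal N:\ e\in D(B)}\mathbb P'(E_B\mid e\notin H)\Big)\ge(1-x)\mathbb P'(G_0).$$
For the last step, note that each summand is at most $\rho_B^{\mathcal F}$, and each $B$ in the sum contains an $r$-subset of $e$. Bayes' formula now gives
$$\mathbb P'(e\notin H\mid G_1)\ge\frac q{q+p/(1-x)}\ge qe^{-2px}\ge q^{1+2x}.$$
Multiplying over $i$ shows that, given $G$, the set $A$ is $j$-independent with probability at least $\pi_{|A|}^{1+2x}$. If $|A|=a$, the mark of $A$ is independent of $H$ and $G$. The lemma follows, since $\pi_{|A|}\ge\pi_b$. ∎

### 5.3. Proof of Theorem 6

We build a family $\mathcal F$ by going through the sets $A\in\mathcal S$ in a fixed order. Let $\sigma_A$ be the conditional probability of $E_A$ given the history. All coins below use fresh randomness.

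- Suppose $\sigma_A\ge(1-\eta)\rho_A$. With probability $(1-\eta)\rho_A/\sigma_A$ we test whether $E_A$ holds. We put $A$ into $\mathcal F$ if the test is made and $E_A$ holds.
- Otherwise we make no test. We put $A$ into $\mathcal F$ with probability $(1-\eta)\rho_A$, and in that case call it *unverified*.

Whatever the history, $A$ enters $\mathcal F$ with probability $(1-\eta)\rho_A$. So the $b$-sets and the $a$-sets of $\mathcal F$ form independent hypergraphs $\mathcal B$ and $\mathcal A$ with the required laws.

Given the history before $A$, the hypergraph and the marks are conditioned only on the test results. Let $\mathcal P$ and $\mathcal N$ be the families of sets with positive and negative tests so far. If $A$ is unverified, then the final family $\mathcal F$ contains $\mathcal P\cup\{A\}$ and avoids $\mathcal N$.

Suppose this final family satisfies the bound of Lemma 9. Since $\log(1/\pi_b)=O(\log^2n)$, Lemma 10 gives
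$$\sigma_A\ge(1-\xi n^{o(1)})\rho_A\ge(1-\eta)\rho_A,$$
a contradiction. Hence with probability $1-O(n^{-3})$ no set is unverified. This proves the first assertion.

Now let $\mu_b\le n^{5/4}$. By (7), $\delta\mu_b\le n^{-3/4+o(1)}$. Since $r\ge3$,
$$\eta\mu_b\le n^{1/10}\big(2n^{5/2-r}+n^{-3/4+o(1)}\big)=o(1).$$
Let $U$ be the number of unverified members of $\mathcal B$. By Cauchy–Schwarz,
$$\mathbb EU\le\big(\mathbb E|\mathcal B|^2\cdot O(n^{-3})\big)^{1/2}=o(1).$$
All other members of $\mathcal B$ belong to $\mathcal K$. So $|\mathcal K\setminus\mathcal B|\le|\mathcal K|-|\mathcal B|+U$, and the right side has mean $\eta\mu_b+o(1)=o(1)$. Thus $\mathcal B=\mathcal K$ a.a.s. ∎

## 6. Perfect matchings for growing uniformity

In this section we prove Theorem 7.

### 6.1. Below the threshold

Let $t=\lfloor(1-s^{-2})N/s\rfloor$. Then $\binom N{ts}=e^{o(t)}$ and $\pi N^s/s!\sim td$. By Stirling's formula, the expected number of matchings with $t$ edges is at most
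$$2\binom N{ts}\frac{(ts)!}{t!}\Big(\frac\pi{s!}\Big)^t\le\big((1+o(1))\,de^{1-s}\big)^t=o(1).$$
This proves (ii).

### 6.2. The deletion process

For (i) we may assume that $s$ divides $N$. Otherwise, expose the edges through one vertex $v$; a.a.s. there is at least one. Remove a subset of such an edge that contains $v$ and has $N\bmod s$ elements. The remaining hypergraph is binomial with expected degree $(1-o(1))d$.

Put $t=N/s$, $L=\log N$ and $T=\binom Ns=e^{O(L^2)}$. The number of edges is concentrated. So, after decreasing $\varepsilon$, it suffices to find a perfect matching a.a.s. among
$$m_0=\lceil(1+\varepsilon)te^{s-1}\rceil$$
uniformly random edges.

Start from the complete hypergraph $\mathcal G_T$ and delete random edges one at a time. Write $\mathcal G_m$ for the hypergraph with $m$ edges left. Let $\Phi(\cdot)$ count perfect matchings, and put
$$F_m=\Phi(\mathcal G_T)(m/T)^t,\qquad \beta=L^{-11},\qquad \gamma=L^{-12},\qquad \zeta=L^{-15}.$$
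Call $\mathcal G_m$ *rich* if $\Phi(\mathcal G_m)\ge F_me^{-\gamma t}$. Call it *flat* if every edge lies in at most $\zeta\Phi(\mathcal G_m)$ perfect matchings.

**Lemma 11.** *A.a.s. every rich $\mathcal G_m$ with $m_0\le m\le T$ is flat.*

We first deduce (i) from the lemma. Stop the process at the first index $\tau$ at which $\mathcal G_\tau$ is not flat, or at $\tau=m_0$ if that comes earlier. Deleting an edge from a flat hypergraph cannot destroy all its perfect matchings. So $R_m=F_m/\Phi(\mathcal G_m)$ is finite for $m\ge\tau$, and $R_T=1$.

On the event $m>\tau$, let $y$ be the fraction of perfect matchings of $\mathcal G_m$ destroyed by the next deletion. Then $y\le\zeta$, and the conditional mean of $y$ is $t/m$. We have $(1-y)^{-1}\le1+(1+2\zeta)y$ and $F_{m-1}/F_m\le e^{-t/m}$. Hence
$$\mathbb E[R_{m-1}\mid\mathcal G_T,\dots,\mathcal G_m]\le R_me^{2\zeta t/m}.$$
It follows that $\mathbb ER_\tau\le e^{2\zeta t\log T}=e^{o(\gamma t)}$. By Markov's inequality, $\mathcal G_\tau$ is a.a.s. rich. By Lemma 11 it is then flat, so $\tau=m_0$ and $\Phi(\mathcal G_{m_0})>0$.

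### 6.3. Proof of Lemma 11

Fix $m\in[m_0,T]$. Put $F=F_m$, and now let $\pi=m/T$ and $\mathcal G=H(N,s,\pi)$. We exhibit three properties of $\mathcal G$ that fail with probability at most $e^{-L^3+O(L^2)}$ and under which richness implies flatness. This is enough: $\mathcal G$ has exactly $m$ edges with probability at least $1/(T+1)$, and there are at most $T$ values of $m$.

For an $s$-set $Z$, let $\Psi(Z)=\Phi(\mathcal G-Z)$, where $\mathcal G-Z$ is obtained by deleting the vertices of $Z$. An edge $e$ lies in exactly $\Psi(e)$ perfect matchings.

**Property 1.** *For every $Z$, at most $F^2e^{-3\gamma t}$ ordered pairs of perfect matchings of $\mathcal G-Z$ share $\beta t$ or more edges.*

Let $J_i$ be the expected number of ordered pairs of perfect matchings of $\mathcal G$ with exactly $i$ common edges. Put $x=i/t$ and $\Lambda=(1-x)\log\frac1{1-x}$, with $\Lambda=0$ at $x=1$. Choose the first matching, then the common edges, then the rest of the second matching. Using $\pi\ge m\,s!/N^s$ and Stirling's formula, we get
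$$\frac{J_i}{F^2}\le\binom ti\frac{t!}{(t-i)!}\,\frac{(N-is)!}{N!}\Big(\frac{N^s}m\Big)^i\le N^{O(1)}\Big(\frac{te^{s-1}}m\Big)^i\exp\Big(t\Big[x\log\frac1x-(s-2)\Lambda\Big]\Big).$$

The square bracket is nonpositive for $\beta\le x\le1$:

- if $x\le1/2$, then $\Lambda\ge x/2$ and $\log(1/x)\le11\log L=o(s)$;
- if $x\ge1/2$, then $\Lambda\ge(1-x)\log2$ and $x\log(1/x)\le1-x$.

So $J_i\le N^{O(1)}(1+\varepsilon)^{-i}F^2$ for $i\ge\beta t$.

Adding $Z$ to both matchings of a pair multiplies its probability by $\pi\ge1/T$. Hence the expected number of pairs in Property 1, summed over all $Z$, is at most
$$T^2N^{O(1)}(1+\varepsilon)^{-\beta t}F^2\le F^2e^{-4\gamma t}.$$
By Markov's inequality, the property fails with probability at most $e^{-\gamma t}\le e^{-L^3}$.

For the next property, take an $s$-set $Z$ and vertices $u\in Z$, $v\notin Z$. Let $V'$ be the complement of $Z\cup\{v\}$. For each $(s-1)$-set $W\subset V'$ put $c_W=\Phi(\mathcal G[V'\setminus W])$. For $y\in\{u,v\}$ define
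$$S_y(h)=\sum_{W:\ c_W\le h}c_W\mathbf 1[W\cup\{y\}\in\mathcal G].$$
Then $\Psi(Z)=S_v(\infty)$ and $\Psi(Z-u+v)=S_u(\infty)$.

**Property 2.** *For all $Z,u,v$ and all $h>0$, we have $S_u(h)\ge(1-2L^{-2})S_v(h)-2hL^5$.*

Given $\mathcal G[V']$, both sums have the same mean, and their terms are independent and lie in $[0,h]$. Apply (4) to each, with relative error $L^{-2}$ and additive error $hL^5$. The stated inequality then fails with probability at most $4e^{-L^3}$. It suffices to check the at most $T$ positive values $h=c_W$, so a union bound applies.

**Property 3.** *For every vertex $v$, at least $m/(4t)$ of the $\lceil\frac12\binom{N-1}{s-1}\rceil$ sets $Z\ni v$ with the largest $\Psi(Z)$ are edges.* Ties are broken by a fixed order.

These sets are determined by $\mathcal G-v$. So the number of edges among them is binomial with mean at least $m/(2t)$. Since $m/t\ge e^{s-1}=L^{\omega(1)}$, the required probability bound follows from (4).

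Now assume Properties 1–3 and $\Phi(\mathcal G)\ge Fe^{-\gamma t}$. Let $\Psi^*=\max_Z\Psi(Z)$, so that $\Psi^*\ge\Phi(\mathcal G)/T$. Call $Z$ *heavy* if $\Psi(Z)\ge\Psi^*/2$.

Let $Z$ be heavy, and let $P(e)$ be the fraction of perfect matchings of $\mathcal G-Z$ that contain $e$. By Property 1, two independent uniform perfect matchings of $\mathcal G-Z$ share $\beta t$ or more edges with probability at most $4T^2e^{-\gamma t}\le\beta$. Their expected overlap is therefore $\sum_eP(e)^2\le2\beta t$. So all but at most $2NL^{-2}$ vertices $v\notin Z$ satisfy
$$\sum_{e\ni v}P(e)^2\le L^{-9}.$$

Fix such a vertex $v$ and any $u\in Z$. The edges through $v$ with $P(e)>L^{-7}$ have total $P$-mass at most $L^{-2}$. An edge $W\cup\{v\}$ has $P(W\cup\{v\})=c_W/\Psi(Z)$. Hence $S_v(h)\ge(1-L^{-2})\Psi(Z)$ for $h=L^{-7}\Psi(Z)$, and Property 2 gives
$$\Psi(Z-u+v)\ge(1-5L^{-2})\Psi(Z). \tag{10}$$

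Start from a set $Z_0$ with $\Psi(Z_0)=\Psi^*$. Using (10), replace its vertices one by one, in a fixed order, by distinct vertices outside $Z_0$. Since $s=O(L)$, the set stays heavy throughout. Each step has at least $(1-3L^{-2})N$ choices. So there are at least $(1-3L^{-2})^sN^s/s!\ge T/2$ heavy sets.

By averaging, there is a vertex $v$ such that at least half of the $s$-sets through $v$ are heavy. Property 3 now yields
$$\Phi(\mathcal G)=\sum_{e\in\mathcal G,\ e\ni v}\Psi(e)\ge\frac m{8t}\Psi^*\ge\frac{\Psi^*}\zeta .$$
Thus $\mathcal G$ is flat. This proves Lemma 11 and Theorem 7. ∎

## 7. The value of the chromatic number

Suppose that $\alpha_j\le s$, and let $\nu_s$ be the largest number of disjoint $j$-independent $s$-sets. A colouring has at most $\nu_s$ classes of size $s$, so
$$\chi_j\ge\frac{n-\nu_s}{s-1}. \tag{11}$$

*Proof of Theorem 1.* By (6), Theorem 7 applies with $N=n$ and $s\in\{a,b\}$.

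For (i), take the coupling of Theorem 6. The expected degree of $\mathcal B$ is $(1-\eta)\Delta\ge(1+\varepsilon/2)e^{b-1}$. Theorem 7(i) therefore gives $\alpha_j\ge b$ and $\chi_j\le\lceil n/b\rceil$ a.a.s. The reverse inequalities follow from $\alpha_j\le b$ and (1).

For (ii), let $s\in\{a,b\}$. Disjoint $s$-sets $B,C$ have $|D(B)\cap D(C)|\le b^{2r}n^{k-2r}$. So any $t$ disjoint $s$-sets are all $j$-independent with probability at most
$$\pi_s^t\exp(n^{2-r+o(1)})\le2\pi_s^t.$$
If $s\mu_s/n\le(1-\varepsilon)e^{s-1}$, Theorem 7(ii) gives $\nu_s\le n/s-n/s^3$ a.a.s. By (11), a.a.s.
$$\alpha_j\le s\quad\Longrightarrow\quad\chi_j\ge n/s+n/s^4. \tag{12}$$
Taking $s=b$ proves (ii). ∎

*Proof of Theorem 2.* The lower bound is (11). Under (3) we have $\mu_b\le ne^b=n^{1+o(1)}$, so Theorem 6 gives $\mathcal B=\mathcal K$ a.a.s.

Choose a maximum matching of $\mathcal B$ by a rule that depends only on $\mathcal B$. By Theorem 7(ii), a.a.s. it leaves $N\ge n/b^2$ vertices uncovered. Since $\mathcal A$ is independent of $\mathcal B$, it induces a binomial hypergraph on these vertices. The expected number of edges there is
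$$(1-\eta)n^{5/4}\binom Na\Big/\binom na\ge n^{5/4}(2b^2)^{-b}=n^{5/4-o(1)}.$$
The expected degree is thus at least $n^{1/4-o(1)}$, while $e^a=n^{o(1)}$. By Theorem 7(i), a.a.s. the uncovered vertices split into $\lceil N/a\rceil$ sets that are $j$-independent. Hence a.a.s.
$$\chi_j\le\nu+\Big\lceil\frac{n-b\nu}a\Big\rceil=\Big\lceil\frac{n-\nu}{b-1}\Big\rceil.\qquad∎$$

## 8. The distribution of the chromatic number

*Proof of Theorem 3.* Let $\nu'$ be the matching number of $\mathcal B$. By Theorems 2 and 6, we may replace $\chi_j$ by $\lceil(n-\nu')/a\rceil$. The number $X=|\mathcal B|$ is binomial, with mean $\mu_b-o(1)$ and success probability $o(1)$. A given $b$-set meets another edge of $\mathcal B$ with probability at most $\mu_bb^2/n$.

(i) The expected number of intersecting pairs of edges is at most $\mu_b^2b^2/n=o(1)$. So $\nu'=X$ a.a.s., and the Poisson approximation to the binomial law applies.

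(ii) Put $R=X-\nu'$, so that $0\le\mathbb ER\le\mu_b^2b^2/n=o(\mu_b)$. Adding an edge changes $R$ by at most one, and leaves it unchanged if the edge meets no other edge. The Efron–Stein inequality gives
$$\operatorname{Var}R\le\mu_b^2b^2/n=o(\mu_b).$$
The central limit theorem for $X$ therefore implies $(\nu'-\mathbb E\nu')/\sqrt{\mu_b}\xrightarrow{d}N(0,1)$. Take $c_n=(n-\mathbb E\nu')/a$. The rounding is negligible because $\sqrt{\mu_b}/b\to\infty$.

(iii) The Efron–Stein inequality also gives $\operatorname{Var}\nu'\le\mu_b$. So a.a.s. $|\nu'-\mathbb E\nu'|\le a\sqrt{\mu_b}/2$, which proves the first assertion.

For the second we may assume $\mu_b\ge n^{2\sigma}$. As in [8], the spread comes from the fluctuations of $X$. Order all $b$-sets uniformly at random, independently of $X$, and let $\nu(m)$ be the matching number of the first $m$ sets. Then $\nu'$ has the law of $\nu(X)$.

Put $m^*=\lfloor(1+\varepsilon/2)\mu_b\rfloor$, so that $X\le m^*$ a.a.s. The first $m^*$ sets can be coupled to lie a.a.s. in $H(n,b,(1+\varepsilon)\pi_b)$, whose expected degree is at most $(1-\varepsilon^2)e^{b-1}$. By Theorem 7(ii), a.a.s. every matching among them misses at least $n/b^2$ vertices.

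Whenever a maximum matching misses that many vertices, the next set extends it with conditional probability at least $(2b^2)^{-b}=n^{-o(1)}$. By a union bound, a.a.s. the sequence $\nu(0),\dots,\nu(m^*)$ takes no value more than $n^{\sigma/2}$ times.

Fix an ordering with this property. A set of $\ell$ values of $\lceil(n-\nu(X))/a\rceil$ corresponds to at most $a\ell n^{\sigma/2}$ values of $X\le m^*$. Each of these has probability $O(\mu_b^{-1/2})$. For $\ell\le n^{-\sigma}\sqrt{\mu_b}$ the total is $o(1)$. ∎

*Proof of Corollary 4.* Put $x=\log n$ and $x_s=\big(\lambda\binom sr+\log s!\big)/s$. By (5), $\log\mu_s=s(x-x_s)+o(1)$. Moreover,
$$x_{s+1}-x_s=\frac\lambda r\binom{s-1}{j-1}+o(1)\sim\frac{jx_s}s .$$
These gaps tend to infinity and are $o(x_s)$.

The definition of $b$ gives $x_b-o(1)\le x\le x_{b+1}+o(1)$. Therefore
$$\theta:=\frac{\log\mu_b}{\log n}=j\,\frac{x-x_b}{x_{b+1}-x_b}+o(1).$$
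So $\theta$ is uniformly distributed on $[0,j]$ with respect to logarithmic density.

Since $e^b=n^{o(1)}$, the set $\{n:\Delta\ge2e^{b-1}\}$ has logarithmic density $(j-1)/j$. The set $\{n:b^3\le\mu_b\le n/b^3\}$ has logarithmic density $1/j$. Apply Theorem 1(i) to the first set and Theorem 3(ii) to the second. ∎

*Proof of Corollary 5.* Let $\lambda\le(1-\varepsilon)\lambda^*$. By (6), $e^a\ge n^{j-1+\Omega(1)}$. Theorem 6 shows that a.a.s. $\alpha_j\in\{a,b\}$, and that a.a.s. $\alpha_j=b$ if $\mu_b\ge\log n$. By (7), we therefore need only consider sizes $s\in\{a,b\}$ with $\mu_s\le n^{j+o(1)}$. For these sizes $s\mu_s/n=o(e^s)$, so (12) shows that (1) is a.a.s. strict.

Now let $\lambda\ge(1+\varepsilon)\lambda^*$, so that $e^b\le n^{j-1-\Omega(1)}$. Choose $p'$ so that the expected number of $j$-independent $(b+1)$-sets is $\log^{-2}n$. This changes $\log(1/\pi_{b+1})\sim b\log n$ by only $O(\log n)$, so $p'\sim p$. By (6) and (7), the value of $b$ is the same for $p'$, and the new value of $\Delta$ is $n^{j-1+o(1)}$. Theorem 1(i) applies. ∎

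## 9. Conclusion

Our results leave three ranges open.

1. When $\Delta=(1+o(1))e^{b-1}$, we do not know how the distribution shrinks to a single value.
2. Between $\mu_b=\Theta(n/b^2)$ and the threshold, Theorem 3 gives the width only up to a factor $n^{o(1)}$. We expect a normal law there too. Under (3), Theorems 2 and 6 reduce this to a central limit theorem for the matching number of $H(n,b,\pi)$.
3. For $\lambda<\lambda^*$ we have no exact formula. We expect optimal colourings to use more and more class sizes as $\lambda$ decreases.
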